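\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Rank}{\mathsf{Rank}}
\newcommand{\MaxRank}{\mathsf{MaxRank}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Act}{\mathsf{Act}}

\title{A Short Proof and a Correction for the Admissibility\\ of Dynamic Coalition Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yilmaz, Kulkarni and Topcu study games on graphs in which a leader may recruit one partner per round. Their main theorem says that their synthesis algorithm gives the leader an admissible strategy. We give a direct proof, with no lemmas and no analysis of the coalition values that the algorithm computes. We keep two conventions implicit in the original proof: a path is scored by the best rank it visits, and a competing strategy must pass the algorithm's rationality test at the rank it guarantees. Some restriction on competitors is unavoidable, since in an eight-state game one output of the algorithm strictly dominates another. If the algorithm is not restarted between ranks, the same proof gives admissibility among all strategies that pass its final test. For the game with that test, it also gives an admissible strategy profile in time polynomial in the product game.
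\end{abstract}

\section{Introduction}

An agent with temporal goals may need different helpers at different times. A warehouse robot, for example, may need one colleague to lift a crate and another to open a gate. Each colleague has goals of its own and will help only if it loses nothing by doing so. The robot must therefore plan its partners and its actions together.

Changing coalitions have been studied as a dynamic process \cite{KR03}, and the abilities of a fixed coalition through alternating-time logic \cite{AHK02}. Guelev \cite{Gue20} treats temporary coalitions with ordered temporal objectives. For incomplete preferences, Kulkarni, Fu and Topcu \cite{KFT24,KFT25} assign integer ranks to outcomes and study strategies that minimize the worst rank.

The closest work is that of Yilmaz, Kulkarni and Topcu \cite{YKT25}. For each rank in turn, their algorithm grows a set of states from which the leader can force that rank. It also maintains a table of coalition values, which decides whether a partner accepts an offer. Their main result, Theorem~2, asserts that the first successful run yields an admissible strategy. Its proof, the only one we know, rests on an induction about the table (their Proposition~2), a characterization of the discarded actions (Lemma~2), and two results on maximal sure winning (Lemma~1 and Proposition~1).

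Our starting point is that the numbers in the table are irrelevant to admissibility. It matters only that an entry stays fixed once its state has joined the set. The contributions are the following. They assume, as \cite{YKT25} does implicitly, that a path is scored by the best rank it visits.

\begin{itemize}
\item \textbf{Direct proof.} For the unchanged algorithm, no strategy that passes the rationality test at its own rank dominates the output (Theorem~\ref{thm:main}(a)). These are the competitors that the original proof considers. Our argument works for every rule for computing the table entries.

\item \textbf{Counterexample.} The theorem of \cite{YKT25} is false if the competitors are taken to include all outputs of the algorithm, or all strategies that pass its final test (Section~\ref{sec:example}).

\item \textbf{Correction.} After one line of the algorithm is deleted, the same proof gives admissibility among all strategies that pass the final test (Theorem~\ref{thm:main}(b)). In the game with that test, it also yields admissible strategies for the other players in polynomial time (Corollary~\ref{cor:profile}).
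\end{itemize}

The tools are not new. That an opponent can keep the play outside an attractor is classical \cite{GTW02,AHK07}. Passing from ranks to dominance through a path of worst rank is the idea of \cite[Lemma~1 and Proposition~1]{YKT25}; see also \cite{KFT25}. Growing a single set through the outcomes in order of preference is familiar from retrograde analysis \cite{AHMS12}. We prove everything that we use.

\section{Preliminaries}

\textbf{Notation.} The players are $P_1,\dots,P_N$. We call $P_1$ the \emph{leader} and the others \emph{followers}. The strict part of a preorder $\succeq$ is $\succ$. An element $x$ of a set is \emph{maximal} if no $y$ in the set has $y\succ x$, and \emph{minimal} if none has $x\succ y$.

\subsection{Product Games}

We work in the product game $H$ of \cite[Definition~8]{YKT25}. It has a finite state set $V$, an initial state $v_0$, finite nonempty action sets $A_i(v)\subseteq A_i$, a transition table $\Delta(v,a_1,\dots,a_N)\in V$, and a preorder $\succeq_i$ on $V$ for each player. A \emph{path} is an infinite sequence of states that follows $\Delta$.

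A state records which of finitely many co-safe temporal goals have been achieved, and $\succeq_i$ compares states by this record. The record only grows along a path, so it is eventually constant. Paths are compared by their eventual records.

\subsection{Ranks and Values}

Give rank $0$ to the $\succeq_i$-maximal states, rank $1$ to the maximal states among the rest, and so on \cite{KFT24}. This defines $\Rank_i(v)$. The rank of a path is the eventual rank of its states. A state cannot be removed while a strictly better one remains, so for all paths $\rho,\rho'$,
\begin{equation}\label{eq:rank}
\rho\succ_i\rho' \quad\Longrightarrow\quad \Rank_i(\rho)<\Rank_i(\rho').
\end{equation}
The \emph{value} $\Val_i(v)$ is the least $k$ such that $P_i$, acting alone from $v$, can force a path of rank at most $k$.

\section{Problem Formulation}

In each round the leader announces an \emph{offer} $\alpha=(C,a_C)$. It consists of a coalition $C=\{1\}$ or $C=\{1,i\}$ and an action for each member. The offer is \emph{solo} if $C=\{1\}$. The members play $a_C$, and the other players choose freely. We write $\Post(v,\alpha)$ for the nonempty set of possible successors of $v$, and $\Post(v,\alpha,a_i)$ for those possible when $P_i$ plays $a_i$.

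Strategies may depend on the history of states and offers, and followers see the current offer. The \emph{paths of} a strategy $\sigma$ of $P_i$ are the paths from $v_0$ that it allows as the other players' strategies vary. Their largest rank is $\MaxRank_i(\sigma)$.

\begin{definition}[{\cite[Section~3]{YKT25}}]
A strategy $\sigma$ of $P_i$ \emph{strictly dominates} a strategy $\pi$ of $P_i$ if each minimal path $\rho$ of $\sigma$ satisfies $\rho\succ_i\rho'$ for some minimal path $\rho'$ of $\pi$. We call $\pi$ \emph{admissible against} a class of strategies if no member strictly dominates it, and \emph{admissible in} the class if it is also a member.
\end{definition}

This is a worst-case notion. It differs from admissibility based on weak dominance, as in \cite{BRS15}.

Whether a partner accepts an offer depends on a \emph{table} $c$, called $\mathsf{CoalV}$ in \cite{YKT25}. It holds a number $c_i(v)$ for each follower and each state.

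\begin{definition}[{\cite[Definition~10]{YKT25}}]
An offer $\alpha$ to $P_i$ at $v$ is \emph{$c$-rational} if $c_i(v')\le\Val_i(v)$ for all $v'\in\Post(v,\alpha)$. Solo offers are always $c$-rational. A leader strategy is $c$-rational if all the offers it makes along its paths are.
\end{definition}

The proofs of Theorems~1 and~2 in \cite{YKT25} identify achieving a rank with visiting a state of at most that rank. We state this convention explicitly.

\begin{assumption}\label{as:visit}
For each player, the rank of a path is the least rank of a state on it.
\end{assumption}

The assumption holds whenever achieving a further goal never hurts. Some such condition is needed, because the algorithm ignores what happens after a good state has been visited.

\begin{problem}
Show that the leader strategy synthesized in \cite{YKT25} is admissible against rational competitors, specifying the table that defines them. Compute an admissible strategy for every player in time polynomial in the size of $H$.
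\end{problem}

\section{Main Results}

We recall the algorithm, prove the theorem, and then turn to the followers.

\subsection{The Synthesis Algorithm}

Algorithm~\ref{alg:main} is Algorithm~2 of \cite{YKT25} together with its outer loop over ranks.\footnote{Where the pseudocode of \cite{YKT25} has slips, we follow its prose: the level counter is initialized once per run, each follower minimizes its own coordinate, and the partner's value is recorded with the others.} It updates the table by
\begin{equation}\label{eq:update}
c_i(v)\gets\max_{\alpha\in\Act(v)}\ \min_{a_i}\ \max_{v'\in\Post(v,\alpha,a_i)}c_i(v'),
\end{equation}
where $a_i$ is the prescribed action if $P_i$ is the partner in $\alpha$, and ranges over $A_i(v)$ otherwise.

\begin{algorithm}[ht]
\caption{Synthesis for the leader}\label{alg:main}
\begin{algorithmic}[1]
\STATE $W\gets\emptyset$, $c\gets\Val$
\FOR{$m=0,1,2,\dots$}
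\STATE $W\gets\emptyset$, $c\gets\Val$ \quad (restart)
\STATE $W\gets W\cup\{v\mid\Rank_1(v)\le m\}$
\REPEAT
\STATE $\Act(v)\gets\{\alpha\mid\Post(v,\alpha)\subseteq W\text{ and $\alpha$ is $c$-rational at $v$}\}$ for all $v\notin W$
\STATE $U\gets\{v\notin W\mid\Act(v)\ne\emptyset\}$
\STATE Update $c(v)$ by \eqref{eq:update} for all $v\in U$
\STATE $W\gets W\cup U$
\UNTIL{$U=\emptyset$}
\STATE \textbf{if} $v_0\in W$ \textbf{then return} $l=m$, $\Act$, $c$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call iteration $m$ of the outer loop \emph{run $m$}, and write $W^m$ and $c^m$ for the set and the table at its end. With line~3 the runs are independent, so $c^m$ is defined for $m>l$ too.

A \emph{target} is a state that entered $W^l$ at line~4. A \emph{synthesized strategy} makes any offer in $\Act(v)$ at the current state $v$ until it reaches a target. Later play is left open in \cite{YKT25}; we let the leader make arbitrary solo offers.

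\subsection{Admissibility of the Synthesized Strategy}

Each run has its own table, and the theorem of \cite{YKT25} does not say which one a competitor must respect. Its proof excludes a competitor of rank $m<l$ by the failure of run $m$, and so judges it by $c^m$. Part~(a) below is the theorem in that sense. Part~(b) is the corrected version with a single table.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:visit}, Algorithm~\ref{alg:main} terminates, with or without line~3, and every synthesized strategy $\pi$ is $c^l$-rational with $\MaxRank_1(\pi)\le l$. Moreover:
\begin{itemize}
\item[(a)] With line~3, $\pi$ is admissible against the strategies $\sigma$ that are $c^m$-rational for $m=\MaxRank_1(\sigma)$.
\item[(b)] Without line~3, $\pi$ is admissible in the class of all $c^l$-rational strategies.
\end{itemize}
\end{theorem}

\begin{proof}
Each run ends because $V$ is finite, and the algorithm returns by run $\Rank_1(v_0)$. Only a restart can change $c(v)$ once $v\in W$. Hence the offers stored in $\Act$ are still rational for $c^l$, and $\pi$ is $c^l$-rational. Each offer in $\Act(v)$ leads only to states that entered $W$ before $v$. So every path of $\pi$ reaches a target, and has rank at most $l$ by Assumption~\ref{as:visit}.

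Let $\sigma$ be a competitor as in (a) or (b), and let $m=\MaxRank_1(\sigma)$. Suppose that $m<l$, so that $v_0\notin W^m$. Run $m$ ended with $U=\emptyset$, which says:
\begin{center}
every $c^m$-rational offer at a state outside $W^m$ has a successor outside $W^m$.
\end{center}
In case (b) the same holds for $c^l$-rational offers, because $c^l$ and $c^m$ agree on $W^m$. Starting at $v_0$, answer each offer of $\sigma$ with such a successor. The resulting path of $\sigma$ avoids $W^m$, so all its states have rank above $m$. This contradicts the definition of $m$. Thus $m\ge l$.

Take a path of $\sigma$ of rank $m$. By \eqref{eq:rank} it is a minimal path of $\sigma$ and, since $m\ge l$, it is strictly preferred to no path of $\pi$. So $\sigma$ does not strictly dominate $\pi$.
\end{proof}

The proof uses neither \eqref{eq:update} nor the meaning of $\Val$. It uses Assumption~\ref{as:visit} only for the leader.

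\medskip\noindent\textbf{Complexity.} There are at most $K=|V|\,(|A_1|+\sum_{j\ge2}|A_1||A_j|)$ pairs of a state and an offer. A pair need only be evaluated when its last successor enters $W$, since the result cannot change before a restart. If $r$ is the leader's largest rank, $(r+1)K$ evaluations therefore suffice, which matches the bound of \cite{YKT25}. Without line~3, $K$ suffice. Each evaluation takes time polynomial in the size of $H$.

\subsection{The Followers}

The next two statements are not needed for Theorem~\ref{thm:main}, and their proofs are in the appendix. The first explains what the test means. Its part~(i) also identifies a class of competitors that is defined without reference to the algorithm.

\begin{proposition}\label{prop:test}
Under Assumption~\ref{as:visit}, the following hold with or without line~3.
\begin{itemize}
\item[(i)] At all times $c\le\Val$. Hence both parts of Theorem~\ref{thm:main} cover every competitor whose offers never worsen the partner's value.
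\item[(ii)] If the leader follows a synthesized strategy and recruits $P_i$ at $v$, then $P_i$ can comply with all offers and still force a rank of at most $\Val_i(v)$.
\end{itemize}
\end{proposition}

The second is the proof of Theorem~\ref{thm:main} applied to each player in turn.

\begin{corollary}\label{cor:profile}
Under Assumption~\ref{as:visit}, run Algorithm~\ref{alg:main} without line~3 and allow the leader exactly the $c^l$-rational offers. In this game every player has a strategy that is admissible in the class of all its strategies. Such a profile can be computed in time polynomial in the size of $H$.
\end{corollary}

The follower strategies in this profile are computed afresh. We make no admissibility claim for the responses that minimize the table entries, which \cite{YKT25} proposes for the followers.

\section{A Counterexample}\label{sec:example}

We show that the restriction in Theorem~\ref{thm:main}(a) cannot simply be dropped. In the following two-player game, $P_2$ chooses the successor of $v_0$ and $P_1$ chooses the successor of $u$.

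\begin{center}
\begin{tabular}{lcccccccc}
\toprule
State & $v_0$ & $o$ & $u$ & $x$ & $y$ & $y'$ & $z$ & $z'$\\
\midrule
Successors & $o,u$ & $o$ & $x,y,z$ & $x$ & $y'$ & $y'$ & $z'$ & $z'$\\
Label & -- & $e_3$ & -- & $e_2$ & $e_2$ & $e_1$ & -- & $e_1$\\
$\Rank_1$ & 2 & 2 & 2 & 1 & 1 & 0 & 2 & 0\\
$\Rank_2$ & 1 & 0 & 1 & 0 & 0 & 0 & 1 & 1\\
$\Val_2$ & 0 & 0 & 1 & 0 & 0 & 0 & 1 & 1\\
\bottomrule
\end{tabular}
\end{center}

Each player judges a path by the best goal it achieves. Writing $\Diamond e$ for ``eventually $e$'', the preferences are
\[
P_1:\ \Diamond e_1\succ\Diamond e_2\succ\Diamond e_3\sim\mathsf{true},
\qquad
P_2:\ \Diamond e_2\sim\Diamond e_3\succ\Diamond e_1\sim\mathsf{true}.
\]
Ranks never increase along a transition, so Assumption~\ref{as:visit} holds. To avoid $o$, the leader must make the offer $\alpha$ that asks $P_2$ to move from $v_0$ to $u$.

\subsection{With Restarts}

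Run $0$ starts from $\{y',z'\}$, adds $y$ and $z$, and then adds $u$. The solo move to $z$ lies in $\Act(u)$, so $c_2(u)=1>\Val_2(v_0)$. Thus $\alpha$ is rejected and the run fails.

Run $1$ starts from $\{x,y,y',z'\}$ and adds $u$ and $z$ in the same pass. Now $\Act(u)$ contains only the moves to $x$ and $y$, so $c_2(u)=0$. Thus $\alpha$ is accepted and $l=1$.

One synthesized strategy has the single path $v_0\,u\,x\,x\cdots$, of rank $1$ for the leader. Another has the single path $v_0\,u\,y\,y'\,y'\cdots$, of rank $0$. The second strictly dominates the first. So, for the unchanged algorithm, Theorem~2 of \cite{YKT25} fails for every class of competitors that contains all synthesized strategies. The $c^l$-rational strategies form such a class.

Choosing carefully within $\Act$ does not restore admissibility among the $c^l$-rational strategies. Move the label $e_2$ from $y$ to $y'$, so that $y$ has the same ranks as $z$. Run $0$ fails as before, and run $1$ keeps only the moves to $x$ at $u$. Every synthesized strategy is then strictly dominated by the $c^1$-rational strategy through $y$.

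\subsection{Without Restarts}

Without line~3, the entry $c_2(u)=1$ persists. It records that at $u$ the leader can reach rank $0$ and may do so through $z$. The offer $\alpha$ stays irrational, and the algorithm returns $l=2$. The correction therefore changes which offers are accepted, and it can give the leader a worse rank than the original algorithm does.

\section{Conclusion}

When paths are scored by the best rank visited, admissibility follows from the stopping condition of the algorithm: a failed run keeps some path of every competitor that respects its table away from the better ranks. With restarts, different runs can disagree about an offer, so the competitors must be specified run by run. Without restarts, one table serves for all ranks. We have not addressed optimal play for a leader who can commit in advance to an arbitrary strategy.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof (Proposition~\ref{prop:test})]
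(i) We use induction on the updates. Consider an offer $\alpha\in\Act(v)$ in \eqref{eq:update}. If $P_i$ is the partner, then $\alpha$ contributes at most $\Val_i(v)$ because it is rational. Otherwise, let $a_i$ be the first action of a strategy that attains $\Val_i(v)$. The rank of a path does not depend on a finite prefix, so the rest of that strategy shows $\Val_i(v')\le\Val_i(v)$ for all $v'\in\Post(v,\alpha,a_i)$. By induction $c_i(v')\le\Val_i(v')$, so $\alpha$ again contributes at most $\Val_i(v)$. Thus $c\le\Val$, and a $\Val$-rational offer is rational for every table that occurs.

(ii) Let $c=c^l$. The offer leads to a state $v'$ with $c_i(v')\le\Val_i(v)$. Let $P_i$ answer each later offer with an action that attains the minimum in \eqref{eq:update}. Then $c_i$ does not increase until the path reaches a target $t$. The entry of a target has its initial value, so $\Val_i(t)=c_i(t)\le\Val_i(v)$. From $t$ on all offers are solo, and $P_i$ switches to a strategy that attains $\Val_i(t)$.
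\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:profile})]
Drop the table and declare every offer rational. The proof of Theorem~\ref{thm:main} then applies to any player on any finite graph in which each state has a finite nonempty set of choices, each with a nonempty set of successors, provided that \eqref{eq:rank} and Assumption~\ref{as:visit} hold. It shows that $l$ is the least rank the player can force, and that the synthesized strategy is admissible among all its strategies.

First take the choices to be the actions of $P_i$, and start from each state in turn. This computes $\Val_i$ in polynomial time. Theorem~\ref{thm:main}(b) then gives $c^l$ and the leader's strategy.

For a follower $P_i$, add a state $(v,\alpha)$ of rank $\Rank_i(v)$ for each $c^l$-rational offer $\alpha$ at $v$. At $v$, give $P_i$ a single choice whose successors are all these states. This set is nonempty because solo offers are rational. At $(v,\alpha)$, the choices are the actions $a_i$ compatible with $\alpha$, with successors $\Post(v,\alpha,a_i)$. Compare paths after erasing the added states, which preserves \eqref{eq:rank} and Assumption~\ref{as:visit}. The strategies on this graph are exactly those of $P_i$ in the game, and they have the same paths after erasure. The graph has polynomial size, so the first paragraph gives an admissible strategy for $P_i$ in polynomial time.
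\end{proof}

\end{document}
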